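# One Cycle Suffices for Federated AUC Maximization with Client-Specific Scorers

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated AUC maximization compares examples held by different clients. Under cyclic participation these clients are never online together, and existing guarantees require a number of cycles polynomial in the inverse accuracy. We show that one cycle is enough if each client may keep its own scoring function.

Our algorithm visits every client once, in an arbitrary order and under arbitrary heterogeneity, and is not told the loss. Its scores, pooled across clients, define one ranking. Up to a monotone rescaling, this ranking competes with every bounded linear model for all monotone convex Lipschitz pairwise losses at once, and for partial AUC surrogates. The error is $O(\log m/\sqrt m)$, where $m$ is essentially the total number of minority examples. The result extends to online-learnable model classes.

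For accuracy $\epsilon$, one variant passes messages of $\widetilde O(\epsilon^{-2})$ bits. Another is locally private and releases one bit per record. The sample, message and private sample complexities are optimal up to logarithms, even for identically distributed clients and unlimited cycles. In contrast, producing one common linear model in one cycle takes $\Omega(\epsilon^{-4})$ bits. Privately producing one common scorer of any form takes superpolynomially many records.

## 1 Introduction

The area under the ROC curve (AUC) is a standard target when one class is rare. It is usually optimized through a pairwise surrogate risk

$$
R_\psi(s)=\mathbb E\,\psi(s_+-s_-),\tag{1}
$$

where $s_+$ and $s_-$ are the scores of an independent positive and negative example. In federated learning, these two examples typically belong to different clients.

Vangapally et al. (2026) study (1) when $K$ client groups appear in a fixed cyclic order. They find a stationary model in $O(K/\epsilon^3)$ rounds, and need $\widetilde O(K/\sqrt\epsilon)$ rounds under a Polyak–Łojasiewicz (PL) condition. They leave open the dependence on that condition, optimal rates, formal privacy and objectives beyond AUC. Behind these lies a more basic question. A main reason to use a cyclic schedule is to limit how often each client contributes. Must AUC maximization revisit clients at all?

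For decomposable convex losses, Eichner et al. (2019) showed that repeated visits are unnecessary if each group keeps the model trained during its own turn. Their argument adds up the losses of the groups, and (1) is not such a sum. One client's positives must outrank another client's negatives, although different models score them. Moreover, the loss that a positive example should minimize is $a\mapsto\mathbb E\,\psi(a-s_-)$, which depends on clients that have not yet appeared.

We overcome this by learning scores that are good for every loss the future could impose. The future then affects only a common monotone rescaling, which is not needed in order to rank.

**One-Cycle Pairwise Optimization.** We prove a guarantee that does not refer to a particular loss. It implies excess risk $O(\log m/\sqrt m)$ for all monotone convex Lipschitz pairwise losses, and corresponding bounds for partial AUC and compositional objectives. It needs no smoothness, PL condition or heterogeneity bound, and it does not depend on $K$. Training takes $O(d\log m)$ operations per example in dimension $d$.

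**Optimal Communication and Privacy.** We determine the resources needed for accuracy $\epsilon$ against linear models. Here $p\le 1/2$ is the fraction of positives and $\alpha\le1$ is the privacy level. The first two rows are worst cases over the dimension.

| Resource | Our algorithms, one cycle | Necessary, any number of cycles |
|---|---|---|
| Minority examples | $\widetilde O(\epsilon^{-2})$ | $\Omega(\epsilon^{-2})$ |
| Bits received by a small client | $\widetilde O(\epsilon^{-2})$ | $\Omega(\epsilon^{-2})$ |
| Records under local privacy | $\widetilde O\big(\frac{\min\{d,\epsilon^{-2}\}}{\alpha^2p^2\epsilon^2}\big)$ | $\Omega\big(\frac{\min\{d,\epsilon^{-2}\}}{\alpha^2p^2\epsilon^2}\big)$ |

**The Cost of a Common Model.** Allowing client-specific scorers changes the problem, and we show that some change is needed. A common linear model cannot achieve the second row in one cycle. No common scorer can achieve the third.

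## 2 Related Work

### 2.1 Pairwise Objectives and Cyclic Participation

**Federated AUC Maximization.** Guo et al. (2020) use the minimax form of the squared surrogate due to Ying et al. (2016). Guo et al. (2023) handle general pairwise losses by exchanging scores. Vangapally et al. (2026) adapt both approaches to cyclic schedules. These methods train one nonconvex model over many rounds. Our guarantee is of a different kind: it is global, but it concerns linear or online-learnable classes and client-specific outputs.

In online pairwise learning (Kar et al., 2013), the current model scores both members of a pair, and generalization is proved for i.i.d. data. Bell et al. (2020) privately estimate the AUC of a given scorer.

**Cyclic Schedules.** Cho et al. (2023) analyze decomposable losses under cyclic participation. Kairouz et al. (2021) obtain privacy without random sampling. The idea of keeping one model per group is due to Eichner et al. (2019).

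### 2.2 Learning for Many Losses at Once

An omnipredictor (Gopalan et al., 2022a) can be post-processed to minimize any pointwise loss in a family. Okoroafor et al. (2025) attain the rate $\widetilde O(\epsilon^{-2})$ using calibration on threshold sets. They need a learner for the model class composed with the losses, which is nonlinear for hinge-type losses even when the model is linear. For convex Lipschitz losses and linear models, Luo et al. (2025) give an efficient $\widetilde O(\epsilon^{-3})$ bound, with a stronger swap guarantee.

Our Lemma 4.2 shows that threshold-weighted correlations with the model itself are enough. This yields the optimal rate efficiently and extends it to non-decomposable objectives. To our knowledge both consequences are new.

The condition in that lemma is a form of weighted multicalibration (Gopalan et al., 2022b). We enforce it by defensive forecasting (Vovk et al., 2005), and our minimax step follows the comparison of experiments of Blackwell (1953).

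## 3 Preliminaries and Notations

There are $K$ clients, visited in the order $1,\dots,K$. A group of devices can be listed device by device. Client $k$ holds $n_k\ge1$ records with law $D_k$ on $\mathcal X\times\{\pm1\}$, and $T=\sum_k n_k$.

The *pooled law* $D$ draws $k$ with probability $n_k/T$ and then draws a fresh $(x,y)\sim D_k$. Put

$$p=\Pr\nolimits_D(y=1),\qquad m=Tp(1-p).$$

A *scorer* is a possibly randomized function $s(x,k)$, with fresh randomness for each example. We write $\mathbb E_D$ for expectation over a fresh example and its score, with training held fixed. We write $\mathbb E_\pm$ for the same expectation given $y=\pm1$.

In (1), the two examples are drawn independently from the pooled law, so all cross-client pairs count. Likewise $\mathrm{AUC}(s)=\Pr(s_+>s_-)+\frac12\Pr(s_+=s_-)$.

Let $\mathcal L$ be the set of convex, nonincreasing, 1-Lipschitz functions on $\mathbb R$. A *link* is a nondecreasing function with values in $[-1,1]$. For a comparator $h:\mathcal X\to[-1,1]$, define

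$$
\mathrm{Gap}(s,h)=\min_{\text{links }g}\ \sup_{\ell_1,\ell_2\in\mathcal L}
\Big\{\mathbb E_+[\ell_1(g(s))-\ell_1(h)]+\mathbb E_-[\ell_2(-g(s))-\ell_2(-h)]\Big\}.\tag{2}
$$

Our scorers take finitely many values, so the minimum is attained. This one quantity controls many ranking objectives.

**Lemma 3.1.** Let $g$ attain $\epsilon=\mathrm{Gap}(s,h)$. For every $\psi\in\mathcal L$:

1. $R_\psi(g\circ s)\le R_\psi(h)+\epsilon$.
2. If $\psi\ge0$ and $\psi(0)>0$, then $1-\mathrm{AUC}(s)\le (R_\psi(h)+\epsilon)/\psi(0)$.
3. For $0<\beta\le1$, the partial AUC surrogate
$$\mathbb E_+\inf_t\big\{t+\beta^{-1}\mathbb E_-(\psi(s_+-s_-)-t)_+\big\}$$
of $g\circ s$ exceeds that of $h$ by at most $(1+1/\beta)\epsilon$.
4. For convex, nondecreasing, 1-Lipschitz $f$, the compositional risk $\mathbb E_-f(\mathbb E_+\psi(s_+-s_-))$ of $g\circ s$ exceeds that of $h$ by at most $2\epsilon$.

**Remark.** Only score differences in $[-2,2]$ occur. After scaling, the lemma therefore covers the hinge, squared hinge, logistic and exponential losses. Part 2 concerns $s$ itself, so the link never has to be computed.

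In the *linear setting*, $\mathcal X$ is the unit ball of $\mathbb R^d$ and $h_w(x)=\langle w,x\rangle$ with $\|w\|\le1$. We write $\tilde x=(1,x)$.

A protocol is *$\alpha$-locally private* if each record, including its label, is accessed once through an $\alpha$-differentially private channel, and all scorers are computed from the messages. Each channel may depend on earlier messages.

Shared randomness is free, and $\widetilde O$ hides logarithms in $T$ and $1/\epsilon$.

## 4 One-Cycle Pairwise Optimization

**Assumption 4.1.** (i) All records are independent. (ii) The pooled proportion $p\le1/2$ is known, and $m\ge2$.

**Remark.** The laws $D_k$ may be unrelated. A client may hold only one class, or only one record.

Fix $J\ge1$ and put $N=2^J$, $\Lambda=J+2$ and $\mathcal G=\{0,1/N,\dots,1\}$. Scores will lie in $\mathcal G$. Define the class-balanced residual

$$r(q,+1)=\frac{1-q}{p},\qquad r(q,-1)=-\frac{q}{1-p},$$

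and the error

$$
\mathrm{Err}(s,h)=\max_{v\in\mathcal G}\ \max_{f\in\{1,h\}}\big|\mathbb E_D[\mathbf 1\{s\ge v\}\,r(s,y)f(x)]\big|.
$$

The main structural fact is that these tests, which are linear in $h$, control all convex losses with no loss in rate.

**Lemma 4.2.** Every scorer with values in $\mathcal G$ satisfies $\mathrm{Gap}(s,h)\le10\,\mathrm{Err}(s,h)$.

To control all thresholds together, we use a hierarchical basis. Let $\phi(q)\in\mathbb R^{N+1}$ have coordinates $1$, $q$, and one tent

$$\Big(1-\frac{|2q-a-b|}{b-a}\Big)_+$$

for each dyadic interval $[a,b]\subseteq[0,1]$ of length greater than $1/N$.

Algorithm 1 has three ingredients:

- A feature map $\Phi_t(q,x)$, fixed before record $t$ is read. It is continuous in $q$ and affine between grid points.
- A norm whose potential $\Gamma(S)=\frac12\|S\|^2$ satisfies $\Gamma(S+z)\le\Gamma(S)+\langle\nabla\Gamma(S),z\rangle+\frac\lambda2\|z\|^2$.
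- A release rule $z\mapsto\hat z$ that is unbiased given the record and the past.

Unless stated otherwise, the norm is Euclidean, $\lambda=1$ and $\hat z=z$.

> **Algorithm 1: One-Cycle Ranking**
>
> Set $S_0=0$ and number the records $1,\dots,T$ in client order.
>
> **On client $k=1,\dots,K$:**
> 1. Receive the current state.
> 2. For each local record $(x_t,y_t)$, compute
> $$q_t=Q_t(x_t),\qquad z_t=r(q_t,y_t)\Phi_t(q_t,x_t),\qquad S_t=S_{t-1}+\hat z_t.$$
> 3. Pass on the state, and keep the functions $Q_t$ of the local steps.
>
> **Forecast $Q_t(x)$:** Let $\Psi(q)=\langle\nabla\Gamma(S_{t-1}),\Phi_t(q,x)\rangle$. If $\Psi(0)\le0$, return $0$. Otherwise, if $\Psi(1)\ge0$, return $1$. Otherwise return a root of $\Psi$, found by $J$ bisections and one linear equation.
>
> **Scorer $s(x,k)$:** Draw one of client $k$'s steps $t$ uniformly. Round $q=Q_t(x)$ to a neighboring grid point, randomly and without bias.

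Under the pooled law, the step $t$ drawn by the scorer is uniform on $\{1,\dots,T\}$. Define the pooled residual vector

$$\bar z=\mathbb E_D[r(q,y)\Phi_t(q,x)].$$

**Lemma 4.3.** Suppose Assumption 4.1 holds, and let $\Sigma=\sum_t\mathbb E\|\hat z_t\|^2$. Then

$$\mathbb E\|S_T\|\le\sqrt{\lambda\Sigma},\qquad \mathbb E\|\bar z\|\le 3\sqrt{\lambda\Sigma}/T.$$

**Theorem 4.4.** Suppose Assumption 4.1 holds in the linear setting. With $J=\lceil\log_2\sqrt m\rceil$ and $\Phi_t(q,x)=\phi(q)\otimes\tilde x$, Algorithm 1 satisfies

$$
\mathbb E\sup_{\|w\|\le1}\mathrm{Gap}(s,h_w)\le\frac{60\Lambda}{\sqrt m}=O\Big(\frac{\log m}{\sqrt m}\Big).
$$

It uses $K$ rounds and $O(d\log m)$ arithmetic operations per training record.

**Remark. Full Benefit of Pooling.** The rate depends on the minority examples of all clients together, even if no client has enough data to learn alone.

For nonlinear models we reduce to ordinary online learning. Say that a class $\mathcal H$ of functions $\mathcal X\to[-1,1]$ has an *online learner with constant $C$* if the learner chooses $\hat h_t:\mathcal X\to[-1,1]$ from the past and guarantees, on every sequence $(x_t,a_t)$ with $a_t\in\mathbb R$,

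$$
\sup_{h\in\mathcal H\cup-\mathcal H}\sum_t a_t\big(h(x_t)-\hat h_t(x_t)\big)\le C\Big(\sum_ta_t^2\Big)^{1/2}.\tag{3}
$$

Finite classes have $C=O(\sqrt{\log(2|\mathcal H|)})$ (Orabona and Pál, 2018).

**Theorem 4.5.** Suppose Assumption 4.1 and (3) hold. There is a choice of features, using $O(\sqrt m)$ copies of the learner that are passed on with the state, such that for every $h\in\mathcal H$,

$$\mathbb E\,\mathrm{Gap}(s,h)=O\big((C+1)\log m/\sqrt m\big).$$

## 5 Communication and Privacy

The state in Theorem 4.4 has $O(d\sqrt m)$ entries. Sketching the tensor features removes the dimension.

**Theorem 5.1.** Suppose Assumption 4.1 holds in the linear setting and $0<\epsilon\le1/2$. There is an instance of Algorithm 1 whose state has $\widetilde O(\epsilon^{-2})$ bits and for which $m=\widetilde O(\epsilon^{-2})$ suffices to ensure $\mathbb E\,\mathrm{Gap}(s,h_w)\le\epsilon$ for every $\|w\|\le1$.

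For privacy, we change the norm so that the noise cost grows only logarithmically with the grid size.

**Theorem 5.2.** In the same setting, let $0<\alpha\le1$. There is an $\alpha$-locally private instance of Algorithm 1 in which each record releases one bit and

$$
T=\widetilde O\Big(\frac{\min\{d,\epsilon^{-2}\}}{\alpha^2p^2\epsilon^2}\Big)
$$

records suffice to ensure $\mathbb E\,\mathrm{Gap}(s,h_w)\le\epsilon$ for every $\|w\|\le1$.

**Remark. Privacy Model.** The server need not be trusted. No label or prediction score is sent in the clear.

## 6 Lower Bounds

The first result shows that neither further cycles nor homogeneous clients improve these rates by more than logarithms.

**Theorem 6.1.** Let $\epsilon\le1/6$, $d\ge16$ and $p\le1/2$. There are a hinge loss $\psi\in\mathcal L$ and a family of linear instances with $D_1=\dots=D_K$ with the following property. Suppose an algorithm, using any number of cycles, ensures on every instance that

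$$\mathbb E\inf_{\text{links }g}R_\psi(g\circ s)\le\min_{\|w\|\le1}R_\psi(h_w)+\epsilon.$$

1. If $d\ge\epsilon^{-2}$, then $m=\Omega(\epsilon^{-2})$.
2. If $d\ge\epsilon^{-2}$, and each client holds at most $n$ records and receives $L$ bits in total, then $L+np=\Omega(\epsilon^{-2})$.
3. If it is $\alpha$-locally private with $\alpha\le1$, then $T=\Omega\big(\min\{d,\epsilon^{-2}\}/(\alpha p\epsilon)^2\big)$.

The next two results concern outputs that ignore the client index. Both use two clients of equal size with balanced labels, so the client index alone says nothing about the label.

**Theorem 6.2.** For all sufficiently small $\epsilon$, there are a hinge loss $\psi$ and a dimension $d=\Theta(\epsilon^{-2})$ such that the following holds. If a one-cycle protocol outputs a vector $w$ in the unit ball with expected excess $R_\psi$-risk at most $\epsilon$ on every linear instance, then the first client sends $\Omega(\epsilon^{-4})$ bits. This holds even if both clients know their own distributions.

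**Theorem 6.3.** Let $\gamma$ be sufficiently small. Suppose a 1-locally private one-cycle protocol outputs a scorer $s(x)$ of arbitrary form. Suppose its expected AUC is at least $0.8$ on every linear instance for which some unit vector $w$ has $y\langle w,x\rangle\ge\gamma$ almost surely. Then

$$T\ge\exp\Big(\Omega\Big(\frac{\log^2(1/\gamma)}{(\log\log(1/\gamma))^2}\Big)\Big).$$

**Remark. The Separation.** On those instances, apply Theorem 5.2 and Lemma 3.1 with $\psi(t)=(2\gamma-t)_+$. Client-specific scorers then reach expected AUC $0.99$ from $\widetilde O(\gamma^{-4})$ records.

**Remark. Earlier Techniques.** The private bound in Theorem 6.1 uses the method of Duchi et al. (2018). Theorem 6.2 adapts the orthogonal-vector arguments of Dagan et al. (2019) and Marsden et al. (2022). Theorem 6.3 is related to the non-interactive lower bound of Dagan and Feldman (2020), but allows unlimited adaptivity within each client's turn. It uses a low-degree approximation of parity, as in Daniely (2016).

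## 7 Conclusion

For convex surrogates and linear or online-learnable models, the coupling between clients in AUC maximization does not force repeated visits. One cycle produces client-specific scores that are comparable across clients and competitive for many ranking objectives at once. For linear models, it does so with nearly optimal data, message size and privacy cost.

## 8 Limitations and Future Work

The scorers are randomized and need the client index at prediction time. The comparison is with surrogate risks, and we do not claim to match the best true AUC in the class. Records are processed sequentially, so we prove no parallel speedup. For deep networks, our results apply to a linear head on given features, or relative to a learner satisfying (3). Nonconvex surrogates, faster rates under curvature and experiments are left open.

## References

- Bell, Bellet, Gascón, Kulkarni (2020). Private protocols for U-statistics in the local model and beyond. AISTATS.
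- Blackwell (1953). Equivalent comparisons of experiments. Ann. Math. Statist.
- Cho, Sharma, Joshi, Xu, Kale, Zhang (2023). On the convergence of federated averaging with cyclic client participation. ICML.
- Dagan, Feldman (2020). Interaction is necessary for distributed learning with privacy or communication constraints. STOC.
- Dagan, Kur, Shamir (2019). Space lower bounds for linear prediction in the streaming model. COLT.
- Daniely (2016). Complexity theoretic limitations on learning halfspaces. STOC.
- Duchi, Jordan, Wainwright (2018). Minimax optimal procedures for locally private estimation. JASA.
- Eichner, Koren, McMahan, Srebro, Talwar (2019). Semi-cyclic stochastic gradient descent. ICML.
- Gopalan, Kalai, Reingold, Sharan, Wieder (2022a). Omnipredictors. ITCS.
- Gopalan, Kim, Singhal, Zhao (2022b). Low-degree multicalibration. COLT.
- Guo, Liu, Yuan, Shen, Liu, Yang (2020). Communication-efficient distributed stochastic AUC maximization with deep neural networks. ICML.
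- Guo, Jin, Luo, Yang (2023). FeDXL: Provable federated learning for deep X-risk optimization. ICML.
- Kairouz, McMahan, Song, Thakkar, Thakurta, Xu (2021). Practical and private (deep) learning without sampling or shuffling. ICML.
- Kar, Sriperumbudur, Jain, Karnick (2013). On the generalization ability of online learning algorithms for pairwise loss functions. ICML.
- Luo, Senapati, Sharan (2025). Improved bounds for swap multicalibration and swap omniprediction. NeurIPS.
- Marsden, Sharan, Sidford, Valiant (2022). Efficient convex optimization requires superlinear memory. COLT.
- Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press.
- Okoroafor, Kleinberg, Kim (2025). Near-optimal algorithms for omniprediction. FOCS.
- Orabona, Pál (2018). Scale-free online learning. Theoret. Comput. Sci.
- Sion (1958). On general minimax theorems. Pacific J. Math.
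- Vangapally, Wu, Chen, Guo (2026). Communication-efficient federated AUC maximization with cyclic client participation. TMLR; arXiv:2601.01649.
- Vovk, Takemura, Shafer (2005). Defensive forecasting. AISTATS.
- Ying, Wen, Lyu (2016). Stochastic online AUC maximization. NeurIPS.

## Appendix A. Analysis of the Gap

### A.1 Proof of Lemma 3.1

For part 1, apply (2) with

$$\ell_1(a)=\mathbb E_-\psi(a-g(s)),\qquad \ell_2(a)=\mathbb E_+\psi(h+a).$$

Both lie in $\mathcal L$. The terms $\mathbb E_+\ell_1(h)$ and $\mathbb E_-\ell_2(-g(s))$ are equal and cancel. What remains is $R_\psi(g\circ s)-R_\psi(h)$.

For part 2, note that $s_+\le s_-$ implies $\psi(g(s_+)-g(s_-))\ge\psi(0)$.

Since $0\in\mathcal L$, each of the two terms in (2) is separately at most $\epsilon$.

In part 3, the infimum over $t$ is a convex, nonincreasing, 1-Lipschitz function of the positive score. Replacing $g(s)$ by $h$ on the positives therefore costs at most $\epsilon$. For fixed $a$ and $t$, the function $b\mapsto(\psi(a+b)-t)_+$ lies in $\mathcal L$. Replacing the negative scores then costs at most $\epsilon/\beta$.

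In part 4, the function $b\mapsto f(\mathbb E_+\psi(g(s)+b))$ lies in $\mathcal L$, so replacing the negative scores costs at most $\epsilon$. Replacing the positive scores inside $f$ costs at most another $\epsilon$. ∎

### A.2 Proof of Lemma 4.2

The expression in braces in (2) is convex and continuous in $g$, which ranges over a compact convex subset of $[-1,1]^{\mathcal G}$. It is linear in $(\ell_1,\ell_2)$, continuous for the uniform norm on $[-1,1]$, and $\mathcal L^2$ is convex. By Sion's (1958) minimax theorem, the minimum and supremum can be exchanged. So it suffices to find a good link for each fixed pair of losses.

Write $\ell_+(a)=\ell_1(a)$ and $\ell_-(a)=\ell_2(-a)$. Mollification preserves $\mathcal L$ and changes a function by an arbitrarily small uniform amount. We may thus assume that both are continuously differentiable.

**Choice of link.** For $q\in\mathcal G$, let

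$$F_q(a)=q\ell_+'(a)+(1-q)\ell_-'(a).$$

This is nondecreasing in $a$. It is nonincreasing in $q$, because $\ell_+'\le0\le\ell_-'$. Let $g(q)$ be the largest $a\in[-1,1]$ with $F_q(a)\le0$, or $-1$ if there is none. Then $g$ is nondecreasing.

The number $\mu(q)=F_q(g(q))$ is zero if $g(q)$ is interior, nonpositive if $g(q)=1$, and nonnegative if $g(q)=-1$. Hence

$$\mu(q)(a-g(q))\ge0\quad\text{for all }a\in[-1,1].\tag{4}$$

**Linearization.** Put

$$A(q)=-\ell_+'(g(q)),\qquad B(q)=\ell_-'(g(q)),\qquad c=A+B.$$

Both $A$ and $B$ take values in $[0,1]$. The first is nonincreasing and the second is nondecreasing. From $\mu=(1-q)B-qA$ we get

$$-A=\mu-(1-q)c,\qquad B=\mu+qc.$$

Convexity and (4) now give, for every $a\in[-1,1]$,

$$
\begin{aligned}
\ell_+(g(q))-\ell_+(a)&\le(1-q)\,c(q)(a-g(q)),\\
\ell_-(g(q))-\ell_-(a)&\le-q\,c(q)(a-g(q)).
\end{aligned}
$$

Substitute $q=s$ and $a=h(x)$, take the two conditional expectations, and add. The expression in (2) is at most

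$$\mathbb E_D[r(s,y)c(s)h(x)]-\mathbb E_D[r(s,y)c(s)g(s)].\tag{5}$$

**Bounded variation.** For $\chi:\mathcal G\to\mathbb R$, let $\|\chi\|_{\rm BV}$ be $|\chi(0)|$ plus the total variation of $\chi$. Then $\chi$ is a linear combination of the functions $\mathbf 1\{\cdot\ge v\}$, and the absolute values of the coefficients sum to $\|\chi\|_{\rm BV}$.

Monotonicity gives $\|A\|_{\rm BV}\le2$ and $\|B\|_{\rm BV}\le1$, so $\|c\|_{\rm BV}\le3$. Also $|g|\le1$, $|c|\le2$, and $g$ has variation at most $2$. Thus $\|cg\|_{\rm BV}\le3+4=7$. It follows that (5) is at most $10\,\mathrm{Err}(s,h)$. ∎

## Appendix B. Analysis of One-Cycle Ranking

### B.1 Auxiliary Facts

At most one tent of each length is nonzero at $q$. So $\|\phi(q)\|_2^2\le\|\phi(q)\|_1\le\Lambda$.

The piecewise linear interpolant of any $\chi:\mathcal G\to\mathbb R$ has an expansion in the basis $\phi$. Its first two coefficients are $\chi(0)$ and $\chi(1)-\chi(0)$. Its coefficient on the tent over $[a,b]$ is $\chi(\frac{a+b}2)-\frac{\chi(a)+\chi(b)}2$.

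Let $\theta_v$ be the coefficient vector of $\mathbf 1\{\cdot\ge v\}$. Only tents with $a<v\le b$ contribute, each with coefficient $\pm\frac12$. Hence $\|\theta_v\|_2^2\le\|\theta_v\|_1\le\Lambda$.

Unbiased rounding gives $\Pr(s\ge v\mid q)=\langle\theta_v,\phi(q)\rangle$. Also $\mathbb E_D|r(s,y)-r(q,y)|\le2/N$. Setting $e_f=\mathbb E_D[r(q,y)\phi(q)f(x)]$, we obtain

$$
\mathrm{Err}(s,h)\le\max_{v\in\mathcal G}\ \max_{f\in\{1,h\}}|\langle\theta_v,e_f\rangle|+\frac2N.\tag{6}
$$

The expected numbers of positive and negative records are $Tp$ and $T(1-p)$. Therefore

$$\sum_t\mathbb E\,r(q_t,y_t)^2\le\frac Tp+\frac T{1-p}=\frac{T^2}m.\tag{7}$$

### B.2 Proof of Lemma 4.3

For both labels, $r(0,y)\ge0$ and $r(1,y)\le0$. So in each of the three cases of the forecast rule,

$$\langle\nabla\Gamma(S_{t-1}),z_t\rangle=r(q_t,y_t)\Psi(q_t)\le0.$$

Smoothness of $\Gamma$ and unbiasedness of $\hat z_t$ give $\mathbb E\|S_t\|^2\le\mathbb E\|S_{t-1}\|^2+\lambda\mathbb E\|\hat z_t\|^2$. Summing proves the first claim.

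Let $\bar z_t$ be the conditional mean of $\hat z_t$ given the first $t-1$ steps. Record $t$ is independent of those steps, so $\bar z=\frac1T\sum_t\bar z_t$.

The martingale $M_T=\sum_t(\hat z_t-\bar z_t)$ has increments with second moment at most $4\mathbb E\|\hat z_t\|^2$. The same smoothness inequality gives $\mathbb E\|M_T\|^2\le4\lambda\Sigma$. Since $T\bar z=S_T-M_T$, the second claim follows. ∎

### B.3 Proof of Theorem 4.4

Here $\|\Phi_t\|^2\le2\Lambda$, so (7) gives $\Sigma\le2\Lambda T^2/m$.

Take $\omega=(1,0)$ for $f=1$, and $\omega=(0,w)$ for $f=h_w$. Then

$$|\langle\theta_v,e_f\rangle|=|\langle\theta_v\otimes\omega,\bar z\rangle|\le\sqrt\Lambda\,\|\bar z\|$$

for all $v$ and $w$ simultaneously. By (6), Lemma 4.3 and $N\ge\sqrt m$,

$$\mathbb E\sup_w\mathrm{Err}(s,h_w)\le\frac{3\sqrt2\,\Lambda+2}{\sqrt m}\le\frac{6\Lambda}{\sqrt m}.$$

Lemma 4.2 gives the stated bound.

The value of $\Psi$ at the midpoint of a dyadic interval is the average of its endpoint values, plus the inner product of $\tilde x$ with that interval's block of the state. Each bisection therefore costs $O(d)$. The update changes at most $\Lambda$ blocks. ∎

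### B.4 Proof of Theorem 4.5

Keep the same $J$, and run one learner for each coordinate $i$ of $\phi$. Feed learner $i$ the pairs $(x_t,a_{i,t})$, where $a_{i,t}=r(q_t,y_t)\phi_i(q_t)$. Use the features

$$\Phi_t(q,x)=\big(\phi_i(q),\ \phi_i(q)\hat h_{i,t}(x)\big)_i.$$

Again $\Sigma\le2\Lambda T^2/m$. Since $e_1$ is a subvector of $\bar z$, we have $\mathbb E\|e_1\|=O(\sqrt{\Lambda/m})$.

Fix $h$ and let $Z_i=\sum_ta_{i,t}h(x_t)$. Applying (3) to $h$ and $-h$ gives

$$|Z_i|\le\Big|\sum_ta_{i,t}\hat h_{i,t}(x_t)\Big|+C\Big(\sum_ta_{i,t}^2\Big)^{1/2}.$$

The first sum is a coordinate of $S_T$. Take Euclidean norms over $i$ and use Lemma 4.3 and (7). This yields

$$\mathbb E\|Z\|\le(\sqrt2+C)\,T\sqrt{\Lambda/m}.$$

The vector $Z-Te_h$ is a sum of martingale differences, with second moment at most $\Lambda T^2/m$. Thus $\mathbb E\|e_h\|=O((C+1)\sqrt{\Lambda/m})$. Now apply (6) and Lemma 4.2. ∎

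## Appendix C. Analysis of Compression and Privacy

### C.1 Proof of Theorem 5.1

Let $F(q,x)=\phi(q)\otimes\tilde x$. Let $\Pi$ be a shared matrix with $b$ rows and independent $\mathcal N(0,1/b)$ entries. Define

$$
\Phi_t(q,x)=\begin{cases}\Pi F(q,x)&\text{if }\max_{q'\in\mathcal G}\|\Pi F(q',x)\|\le2\sqrt\Lambda,\\0&\text{otherwise.}\end{cases}
$$

Obtain $\hat z_t$ by rounding each coordinate of $z_t$, without bias, to a neighboring multiple of $b^{-1/2}$. Then $\Sigma\le4\Lambda T^2/m+T$, so $\mathbb E\|\bar z\|=O(\sqrt{\Lambda/m})$. Since $1/p\le T$, the state has $O(b\log(Tb\Lambda))$ bits.

For fixed vectors $u,u'$, the chi-square tail bound and polarization give

$$
\Pr\big(|\langle\Pi u,\Pi u'\rangle-\langle u,u'\rangle|>\|u\|\|u'\|/N\big)\le4e^{-b/(8N^2)}.\tag{8}
$$

Fix $w$. For a point $x$, consider the vectors $\theta_v\otimes\omega$ from Appendix B.3 together with $F(q,x)$ for $q\in\mathcal G$. There are $3(N+1)$ of them. Call $x$ *bad* if the event in (8) occurs for some pair, including a vector paired with itself. For a suitable $b=O(N^2\log N)$, every $x$ is bad with probability at most $1/N$.

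For $u=\theta_v\otimes\omega$, let $u^\circ=\Pi u$ if $\|\Pi u\|\le\sqrt{2\Lambda}$, and let $u^\circ=0$ otherwise. The difference

$$|\langle u^\circ,\Phi_t(q,x)\rangle-\langle u,F(q,x)\rangle|$$

is always at most $5\Lambda$. If $x$ is not bad, neither truncation is active, and the difference is at most $2\Lambda/N$ on the grid. By interpolation this holds for every $q\in[0,1]$, including forecasts that depend on $\Pi$. Therefore

$$
|\langle\theta_v,e_f\rangle|\le\sqrt{2\Lambda}\,\|\bar z\|+\frac{4\Lambda}N+5\Lambda\big(\Pr\nolimits_+(\text{bad})+\Pr\nolimits_-(\text{bad})\big).
$$

By (6) and Lemma 4.2, $\mathbb E\,\mathrm{Gap}(s,h_w)=O(\Lambda/\sqrt m+\Lambda/N)$. Choose $N=\Theta(\epsilon^{-1}\log(1/\epsilon))$ with a large enough constant. ∎

### C.2 Proof of Theorem 5.2

Use $\Phi_t=\phi(q)\otimes\tilde x$, and view the state as $N+1$ blocks $S^{(i)}\in\mathbb R^{d+1}$.

**The norm.** Put $\|S\|=(\sum_i\|S^{(i)}\|_2^\Lambda)^{1/\Lambda}$. This lies between the largest block norm and twice that norm.

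For $F(S)=\|S\|^\Lambda$, Hölder's inequality gives

$$\nabla^2F(S)[z,z]\le\Lambda(\Lambda-1)\|S\|^{\Lambda-2}\|z\|^2.$$

The potential $\Gamma=\frac12F^{2/\Lambda}$ is a concave increasing function of $F$. So $\nabla^2\Gamma(S)[z,z]\le(\Lambda-1)\|z\|^2$ for $S\ne0$. Since $\Gamma$ is continuously differentiable, we may take $\lambda=\Lambda$.

**The release.** We use a one-bit variant of the randomizers of Duchi et al. (2018). Write $z_t=a\otimes\tilde x$, where $\|a\|_1\le\Lambda/p$ and $\|\tilde x\|_2\le\sqrt2$.

Draw fresh, independent shared vectors $\zeta$, uniform on $\{\pm1\}^{N+1}$, and $\nu$, uniform on the unit sphere of $\mathbb R^{d+1}$. The record releases a bit $o\in\{\pm1\}$ with mean

$$
\frac\alpha3\cdot\frac{p\langle\zeta,a\rangle}{\Lambda}\cdot\frac{\|\tilde x\|_2}{\sqrt2}\,\operatorname{sign}\langle\nu,\tilde x\rangle.
$$

This mean lies in $[-\alpha/3,\alpha/3]$, and $\frac{1+\alpha/3}{1-\alpha/3}\le e^\alpha$. Hence the release is $\alpha$-private.

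Let $\kappa=\mathbb E|\nu_1|=\Theta(d^{-1/2})$. We have

$$\mathbb E[\zeta\langle\zeta,a\rangle]=a,\qquad \mathbb E[\nu\operatorname{sign}\langle\nu,\tilde x\rangle]=\kappa\tilde x/\|\tilde x\|_2.$$

So

$$\hat z_t=\frac{3\sqrt2\,\Lambda}{\alpha p\kappa}\;o\,\zeta\otimes\nu$$

is unbiased, and $\|\hat z_t\|=O(\Lambda\sqrt d/(\alpha p))$.

Since $|\langle\theta_v,e_f\rangle|\le\|\theta_v\|_1\|\bar z\|$, Lemma 4.3 and (6) give

$$
\mathbb E\sup_w\mathrm{Err}(s,h_w)=O\Big(\frac{\Lambda^{5/2}\sqrt d}{\alpha p\sqrt T}+\frac1N\Big).\tag{9}
$$

With $N=\Theta(1/\epsilon)$, Lemma 4.2 proves the bound that involves $d$.

**Large dimension.** Let $G$ be a shared $d'\times d$ matrix with independent $\mathcal N(0,1/d')$ entries. For $\|u\|\le1$, put $u'=Gu/2$ if $\|Gu\|\le2$, and $u'=0$ otherwise. Run the algorithm on $x'$, and let $h'(x)=\langle w',x'\rangle$.

The variable $\langle Gw,Gx\rangle$ has mean $h_w(x)$ and variance at most $2/d'$. By Chebyshev's inequality, each truncation has probability $O(1/d')$. Hence $\mathbb E_G|h_w(x)-4h'(x)|=O(1/\sqrt{d'})$ for every $x$.

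By the definition of $\mathrm{Err}$,

$$\mathrm{Err}(s,h_w)\le4\,\mathrm{Err}(s,h')+\mathbb E_+|h_w-4h'|+\mathbb E_-|h_w-4h'|.$$

Apply (9) in dimension $d'=\Theta(\epsilon^{-2})$, and then Lemma 4.2. ∎

## Appendix D. Analysis of the Lower Bounds

### D.1 Proof of Theorem 6.1

**The instance.** Set

$$M=\min\{\lfloor d/16\rfloor,\lfloor1/(36\epsilon^2)\rfloor\},\qquad\gamma=M^{-1/2},\qquad\tau=6\epsilon/\gamma\le1,$$

and $\psi(t)=(\gamma-t)_+$. Take orthonormal vectors $u_{i,j}$ for $i\le M$ and $j\le16$. Draw $\sigma$ uniformly from $\{1,\dots,16\}^M$.

A negative example is uniform on all $16M$ vectors. A positive example has that same law with probability $1-\tau$. With probability $\tau$ it is *planted*, meaning that it equals $u_{i,\sigma_i}$ for a uniform $i$.

The unit vector $w=\gamma\sum_iu_{i,\sigma_i}$ has risk $(1-\tau)\gamma+\tau\gamma/16$.

For any scorer and link, an unplanted positive and a negative have the same score distribution. By Jensen's inequality, their expected loss is at least $\gamma$. Writing $s_*$ for the score of a planted positive, the excess risk is therefore at least

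$$\tau\gamma\big(\Pr(s_*\le s_-)-\tfrac1{16}\big).\tag{10}$$

**Reduction to information.** Let $Y_k$ be the information from which client $k$'s scorer is computed. Let $\iota$ be the average of $I(\sigma_i;Y_k,Y_{k'})$ over a uniform $i$ and two independent pooled client indices $k,k'$.

Replace $\sigma_i$ in the planted test example by an independent uniform symbol. By Pinsker's inequality, this changes the expected value of $\Pr(s_*\le s_-)$ by at most $\sqrt{\iota/2}$. After the replacement the two scores are exchangeable, so that value is at least $1/2$.

If $\iota\le1/8$, the expectation of (10) is at least $6\epsilon\cdot\frac3{16}>\epsilon$. A successful algorithm therefore has $\iota>1/8$.

**Parts 1 and 2.** Independence of the $\sigma_i$ gives $\sum_iI(\sigma_i;Y)\le I(\sigma;Y)$ for any $Y$. A record's label, its block $i$, and whether it is planted are independent of $\sigma$. Given these, it carries at most $\ln16$ nats if planted and none otherwise.

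Thus $M\iota\le Tp\ln16$. Under the hypothesis of part 2, also $M\iota\le2(L\ln2+np\ln16)$. When $d\ge\epsilon^{-2}$ we have $M=\Theta(\epsilon^{-2})$, and both claims follow.

**Part 3.** Take $Y$ to be the transcript, with law $P_\sigma$. Let $\sigma'$ be $\sigma$ with coordinate $i$ resampled. Convexity of relative entropy gives

$$I(\sigma_i;Y)\le I(\sigma_i;Y\mid\sigma_{-i})\le\mathbb E\,\mathrm{KL}(P_\sigma\|P_{\sigma'}).$$

The two record distributions differ by moving mass at most $\tau p/M$ from one point to another.

For a private channel, let $\rho$ be the pointwise minimum of its output densities over the possible records. Any two of these densities differ by at most $(e^\alpha-1)\rho$. Any mixture of them is at least $\rho$, and $\int\rho\le1$. So the chi-square divergence between the two laws of one message is at most $(\tau p/M)^2(e^\alpha-1)^2$.

This also bounds their relative entropy. The chain rule gives

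$$\frac18<\iota\le T\,\frac{36\epsilon^2p^2}{M}(e^\alpha-1)^2,$$

which proves the claim. ∎

### D.2 Proof of Theorem 6.2

**The instance.** Let $c_0=96^{-2}/4$. Let $d$ be the largest even integer for which $\gamma=c_0/\sqrt d$ is at least $16\epsilon$. Put $\psi(t)=(\gamma/2-t)_+$.

Draw a uniformly random subspace $V$ of dimension $d/2$ and a uniform coordinate $j$. Let $u_j$ be the $j$th standard basis vector, and write $P_V$ for orthogonal projection onto $V$. Both clients have uniform labels.

- At client 1, $x$ is uniform on the unit sphere of $V$ and independent of $y$.
- At client 2, $x=y\gamma u_j$.

Since $\sum_j\|P_{V^\perp}u_j\|^2=d/2$, at least a third of the coordinates satisfy $\|P_{V^\perp}u_j\|\ge1/2$. For such $j$, the normalized projection has risk $\psi(0)/4$.

For any $w$, the pairs within client 1 contribute at least $\psi(0)/4$, by Jensen's inequality. The cross-client pairs therefore show that the excess risk is at least

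$$\tfrac12\,\mathbb E_a\psi(\gamma w_j-\langle w,a\rangle),$$

where $a$ is uniform on the unit sphere of $V$.

By Markov's inequality, with probability at least $1/2$ the output satisfies $\mathbb E_a\psi(\gamma w_j-\langle w,a\rangle)\le\gamma/4$. Jensen's inequality then gives $w_j\ge1/4$.

Moreover, $\psi(\gamma w_j-\langle w,a\rangle)\ge\langle w,a\rangle_+-\gamma/2$, so $\mathbb E_a|\langle w,a\rangle|\le3\gamma/2$. Since $\mathbb E_a|\langle w,a\rangle|\ge\|P_Vw\|/\sqrt d$, we get $\|P_Vw\|\le2c_0$.

Call an output with these two properties *good*. Overall, the output is good with probability at least $1/6$.

**Counting messages.** Fix the protocol's coins so that this remains true. The first client's message is now a function of $V$. With probability at least $1/12$ over $V$, at least $d/12$ coordinates $j$ give good outputs.

For such $V$, let $W$ have these outputs as its corresponding columns, and zeros elsewhere. If the message has $L$ bits, there are at most $2^{L+d}$ possible matrices $W$. Each satisfies

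$$\operatorname{tr}W\ge d/48,\qquad\|W\|_F^2\le d,\qquad\|P_VW\|_F^2\le4c_0^2d.$$

The singular values of $W$ that are at least $1/96$ sum to at least $d/96$. By Cauchy–Schwarz, their number $\varrho$ is at least $d/96^2$. Let $U$ be the span of the corresponding left singular vectors. Then

$$\|P_VP_U\|_F^2\le96^2\cdot4c_0^2d\le \varrho/4.\tag{11}$$

For fixed $U$, the left side has mean $\varrho/2$. As a function of the rotation defining $V$, it is $2\sqrt \varrho$-Lipschitz in Frobenius norm.

A function on $SO(d)$ that is $A$-Lipschitz in Frobenius norm falls $t$ below its Haar mean with probability at most $\exp(-c(d-2)t^2/A^2)$, for an absolute $c>0$ (Meckes, 2019, Chapter 5). So (11) has probability $e^{-\Omega(d^2)}$ for each fixed $W$.

A union bound gives $2^{L+d}e^{-\Omega(d^2)}\ge1/12$. Hence $L=\Omega(d^2)=\Omega(\epsilon^{-4})$. ∎

### D.3 Proof of Theorem 6.3

**The instance.** Let $M$ be large and let $U$ be uniform on $\{0,1\}^M$. Draw $\sigma,\sigma'$ independently and uniformly from the nonzero vectors of this cube. Write $U_\sigma^b$ for $U$ conditioned on $\sigma\cdot a\equiv b\pmod2$. Define

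$$
P_\sigma(a)=\prod_{\substack{t\text{ even}\\ |t-\|\sigma\|_1/2|\le2\sqrt M}}(\sigma\cdot a-t)^2.
$$

This polynomial is nonnegative and integer-valued. Its degree is $O(\sqrt M)$, and the absolute values of its coefficients sum to at most some $H=M^{O(\sqrt M)}$.

Under $U_\sigma^1$ it is at least $1$. Under $U_\sigma^0$ it is nonzero with probability at most $\eta=4e^{-8}$, by Hoeffding's inequality.

Define three laws on pairs $(a,a')$:

- $\mathsf A$ draws $a'\sim U_{\sigma'}^0$, and then $a\sim U_\sigma^b$ with $b=\mathbf 1\{P_{\sigma'}(a')\ne0\}$.
- $\mathsf B$ draws $a\sim U_\sigma^0$ conditioned on $P_\sigma(a)=0$, and independently $a'\sim U_{\sigma'}^1$.
- $\mathsf C$ is $\mathsf B$ with $a'\sim U$ instead.

The polynomial $2HP_\sigma(a)-2P_{\sigma'}(a')+1$ is at least $1$ under $\mathsf A$ and at most $-1$ under $\mathsf B$.

Let $X(a,a')$ list all monomials up to the degree bound, scaled by a common factor into the unit ball. Both clients have uniform labels. Client 1 uses $x=yX(a,a')$ with $(a,a')\sim\mathsf A$. Client 2 uses $x=-yX(a,a')$ with $(a,a')\sim\mathsf B$.

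These data have margin $M^{-O(\sqrt M)}$. The margin is at least $\gamma$ for some $M=\Omega\big(\log^2(1/\gamma)/(\log\log(1/\gamma))^2\big)$.

**Indistinguishability.** Put $\delta=(2^M-1)^{-1/2}$. The density of $U_\sigma^b$ relative to $U$ is $1+(-1)^{b+\sigma\cdot a}$. For fixed $f$ with $|f|\le1$, Parseval's identity gives

$$\mathbb E_\sigma\big|\mathbb E_U[(-1)^{\sigma\cdot a}f(a)]\big|\le\delta.$$

Let $G(a,a')\in[0,1]$ be a test, and write $\mathsf AG$ for its mean under $\mathsf A$. If $G$ is independent of both secrets, apply this bound first to $\sigma$, with $\sigma'$ fixed, and then to $\sigma'$. We obtain

$$\mathbb E|\mathsf AG-(U\otimes U)G|\le2\delta.\tag{12}$$

If $G$ may depend on $\sigma$ but not on $\sigma'$, then

$$\mathbb E|\mathsf BG-\mathsf CG|\le\delta,\qquad\mathbb E|\mathsf AG-\mathsf CG|\le\delta+2\eta.\tag{13}$$

The last bound holds because $\mathsf A$ is within total variation $2\eta$ of the law obtained from $\mathsf B$ by taking $a'\sim U_{\sigma'}^0$.

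Consider an ideal run in which client 1 uses $U\otimes U$ and client 2 uses $\mathsf C$. The channels applied to client 1 are then independent of both secrets. The later channels and the output do not depend on $\sigma'$.

A 1-private channel has density at most $e$ relative to its output law on any fixed input. Apply (12), or the first bound in (13), to this density divided by $e$, and integrate over outputs. Given the ideal history, the real and ideal laws of the next message have expected total variation at most $e\delta$. So the two runs can be coupled to agree except with probability $eT\delta$.

**The output.** Take the scorer from the ideal run and break its ties independently at random, which preserves its AUC. Consider the law of $\pm X(a,a')$ with a uniform sign and $(a,a')\sim\mathsf C$. Choose an upper set of tie-broken scores that has probability exactly $1/2$ under this law. This choice does not depend on $\sigma'$.

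Let $\Delta_\pm$ be the distance from $1/2$ of the probability of this set under the two true classes. By (13), $\mathbb E\Delta_\pm\le\delta+\eta$.

A positive outside the set and a negative inside it form a misranked pair. Therefore

$$1-\mathrm{AUC}\ge(\tfrac12-\Delta_+)(\tfrac12-\Delta_-)\ge\tfrac14-\tfrac12(\Delta_++\Delta_-).$$

In the real run it follows that

$$\mathbb E[1-\mathrm{AUC}]\ge\tfrac14-\delta-\eta-eT\delta.$$

For large $M$, this exceeds $0.2$ whenever $T\le2^{M/2}/100$. Hence $T>2^{M/2}/100$, as claimed. ∎
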